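\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Condition}[Theor]{Condition}
\theoremstyle{definition}
\newtheorem{Example}[Theor]{Example}
\newtheorem{Remark}[Theor]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}_{\theta_0}}
\newcommand{\I}{\mathbb{I}_{\theta_0}}
\newcommand{\II}{\mathcal{I}_{\varepsilon}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\GGG}{\mathscr{G}}
\newcommand{\ve}{\varepsilon}
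\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{A short proof of the invertibility of the\\ Fisher information operator in non-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-linear regression with an error density whose square root lies in $H^1$. Konen (2026) proved that an injective linearization makes the Fisher information operator a homeomorphism between two explicit spaces, the second of which is the range of the adjoint score. We give a short and self-contained proof, which includes the construction of the score. A Fourier transform in the response variable yields both quadratic mean differentiability and the non-degeneracy of the information matrix of the noise. The information operator is then recognized as a Riesz map, and the range equalities follow because equivalent norms have the same bounded functionals. The argument covers arbitrary normed parameter spaces.
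\end{abstract}

\setcounter{tocdepth}{2}
{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

\subsection{Score and information in non-linear regression}

Suppose that we observe $N$ independent copies of a pair $(X,Y)$ with
\begin{equation}\label{model}
Y=\GGG(\theta_0)(X)+\ve .
\end{equation}
The covariate $X$ has an arbitrary law $\lambda$ on a measurable subset $\XX$ of a Euclidean space. The parameter $\theta_0$ lies in a subset $\Theta$ of a real normed space $(\VV,\|\cdot\|_\VV)$, and the possibly non-linear map $\GGG$ sends $\Theta$ into $L^2_\lambda\equiv L^2(\XX,\R^p,d\lambda)$. The error $\ve$ is independent of $X$, and throughout its Lebesgue density $q_\ve$ satisfies
$$
\varphi\equiv\sqrt{q_\ve}\in H^1(\R^p).
$$
In particular, $q_\ve$ is allowed to vanish on a set of positive measure. Under a parameter $\theta$, the law $P_\theta$ of $(X,Y)$ has density
$$
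p_\theta(x,y)=q_\ve\big(y-\GGG(\theta)(x)\big)
$$
relative to $d\mu\equiv d\lambda\otimes dy$. The model is differentiable in quadratic mean at $\theta_0$ along a subspace $\VV_0\subset\VV$, with linear score operator $\A:\VV_0\to L^2(P_{\theta_0})$, if for every $h\in\VV_0$
\begin{equation}\label{QMD}
\frac{\sqrt{p_{\theta_0+sh}}-\sqrt{p_{\theta_0}}}{s}\longrightarrow\frac12\,\A[h]\sqrt{p_{\theta_0}}
\quad\text{in }L^2(\mu),\qquad s\to0 .
\end{equation}

Efficiency theory for such models leads to two questions. The first is to describe the range $R(\A^*)$, since by Theorem 4.1 in \citet{vdV91} it consists of the linear functionals of $\theta$ that have positive information. This was examined for inverse problems by \citet{NP21}, and \citet{PI26} extended van der Vaart's criterion to normed parameter spaces. The second is to invert $\A^*\A$, whose inverse is the covariance of the efficient Gaussian limit. For reaction-diffusion and Navier--Stokes equations, this was done by PDE methods in \citet{Nickl24} and \citet{KN25}. Theorem 1.4 in \citet{Konen26} answers both questions for the general model (\ref{model}) under an injectivity assumption. That theorem is the subject of this note.

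\subsection{Main contributions}\label{sec:main}

We prove the theorem under its original two conditions, starting from the definition of the model. The first condition is directional differentiability of the forward map.

\begin{Condition}\label{CondLin}
There are a linear subspace $\VV_0\subset\VV$ and a bounded linear operator $\I:(\VV_0,\|\cdot\|_\VV)\to L^2_\lambda$ with the following property. For each $h\in\VV_0$, the point $\theta_0+sh$ lies in $\Theta$ when $|s|$ is small enough, and
$$
\frac{\GGG(\theta_0+sh)-\GGG(\theta_0)}{s}\longrightarrow\I[h]\quad\text{in }L^2_\lambda,\qquad s\to0 .
$$
\end{Condition}

Let $\VV_0^*$ be the dual of $(\VV_0,\|\cdot\|_\VV)$, and write $\ps{\psi}{v}_\VV$ for the value of $\psi\in\VV_0^*$ at $v\in\VV_0$. A bounded linear operator $B$ from $\VV_0$ to a real Hilbert space $K$ has the adjoint $B^*:K\to\VV_0^*$ defined by
\begin{equation}\label{adjoint}
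\ps{B^*w}{v}_\VV=\ps{w}{Bv}_K,\qquad w\in K,\ v\in\VV_0 .
\end{equation}
When $\VV$ is a Hilbert space, we identify $\VV_0^*$ with the closure $\overline\VV_0$ as usual. The bracket is then the inner product of $\VV$, and $B^*$ is the Hilbert space adjoint.

\begin{Prop}\label{PropScore}
Under Condition \ref{CondLin}, we have the following.
\begin{itemize}
\item[(i)] The matrix $\II\equiv4\int_{\R^p}\nabla\varphi\,\nabla\varphi^T\,dy$ is positive definite.
\item[(ii)] There is a bounded linear operator $\A:\VV_0\to L^2(P_{\theta_0})$ satisfying (\ref{QMD}), and
\begin{equation}\label{ScoreNorm}
\|\A[h]\|_{L^2(P_{\theta_0})}=\|\II^{1/2}\I[h]\|_{L^2_\lambda},\qquad h\in\VV_0 .
\end{equation}
\end{itemize}
\end{Prop}

Polarizing (\ref{ScoreNorm}) shows that the information operator is $\A^*\A=\I^*\II\I$.

\begin{Condition}\label{CondInj}
The only $h\in\VV_0$ with $\I[h]=0$ is $h=0$.
\end{Condition}

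This condition and Proposition \ref{PropScore}(i) make $\|h\|_\HH\equiv\|\II^{1/2}\I[h]\|_{L^2_\lambda}$ an inner product norm on $\VV_0$, called the LAN norm. Let $\HH$ be the Hilbert space obtained by completing $\VV_0$ in this norm, and extend $\I$ to $\HH$ by continuity. Set
$$
\Sp\equiv\{\psi\in\VV_0^*:\|\psi\|_\Sp<\infty\},\qquad
\|\psi\|_\Sp\equiv\sup_{v\in\VV_0,\ \|v\|_\HH\le1}|\ps{\psi}{v}_\VV| .
$$

\begin{Theor}[\citealp{Konen26}]\label{Main}
Under Conditions \ref{CondLin} and \ref{CondInj}, the operator
$$
\I^*\II\I:(\HH,\|\cdot\|_\HH)\to(\Sp,\|\cdot\|_\Sp)
$$
is a linear isometric bijection. In particular, it is a homeomorphism and $\Sp$ is a Banach space. Moreover, $R(\A^*)=R(\I^*)=\Sp$.
\end{Theor}

For a separable Hilbert space $\VV$, this is Theorem 1.4 of \citet{Konen26} together with the isometry in Theorem 3.9 there. Normed spaces are treated in Appendix A.2 of that paper. Our proof consists of Section \ref{sec:QMD}, Lemma \ref{LemRiesz}, and the deduction in Section \ref{sec:ranges}. Its tools are Plancherel's theorem, dominated convergence and the Riesz representation theorem. The two proofs compare as follows.

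\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}>{\raggedright\arraybackslash}p{2.8cm}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{4.2cm}@{}}
\hline
Step & \citet{Konen26} & This note\\
\hline
Invertibility of $\II$ & Mollification and Young's inequality (Proposition 2.3) & Hyperplanes are null sets\\
Differentiability & Estimates for $C^1$ functions, approximation in $H^1$, truncation, continuity of translations (Proposition 2.1) & One scalar inequality, after a Fourier transform\\
Zeros of $q_\ve$ & A covering lemma, integration by parts, outer regularity (Lemma A.1, Proposition A.2) & The sign of a difference quotient\\
Homeomorphism & Surjectivity, completeness of $\Sp$ and injectivity, proved in turn (Propositions 3.6 and 3.7, Theorem 3.9), and again for normed spaces & The operator is the Riesz map of $\HH$\\
Range of $\A^*$ & Factorization through a conditional expectation operator, and a right inverse for the latter (Sections 2.2 and 3.2) & Equivalence of norms, with no formula for $\A^*$\\
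\hline
\end{tabularx}
\end{center}

The individual devices are classical, and our contribution is to reduce the whole theorem to them. The study of Fisher information and translation families through the Fourier transform of the root density goes back to \citet{Stam59} and \citet{Shepp65}. The sign argument belongs to Le Cam's theory of quadratic mean differentiability; see \citet{Pollard97}. Viewing a positive operator as the duality map of its energy space is the idea behind the Friedrichs extension; see Chapter 5 in \citet{Zeidler95}. The description of the range of an adjoint by a boundedness condition is found in \citet{Shmulyan67} and \citet{Seb83}, and in statistical form in \citet{vdV91} and \citet{PI26}. \citet{Konen26} also uses the Riesz theorem, for surjectivity. He obtains the duality of $\Sp$ and $\HH$ afterwards (Propositions 3.10 and A.4), whereas we begin with it.

The closest abstract result that we know is Lemma 4.3 in \citet{CMS06}. It extends a bounded positive operator $J$ on a Hilbert space to a unitary map from its energy space onto $R(J^{1/2})$, equipped with the range norm. To reach Theorem \ref{Main} from there, one still needs Proposition \ref{PropScore}, an identification of $R(J^{1/2})$ and its norm with $\Sp$, and a comparison of operator ranges such as that of \citet{Douglas66}. The argument below uses neither the square root of the information operator nor a factorization theorem.

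\section{Quadratic mean differentiability in the frequency domain}\label{sec:QMD}

For fixed $x$, the parameter acts on $\sqrt{p_\theta(x,\cdot)}$ by translation, so it changes only the phase of the Fourier transform. Let $\hat\varphi$ be the unitary Fourier transform of $\varphi$, with kernel $(2\pi)^{-p/2}e^{-i\xi\cdot y}$, and put
$$
d\nu(\xi)\equiv|\hat\varphi(\xi)|^2\,d\xi .
$$
The transforms of $\varphi(\cdot-z)$ and $\nabla\varphi$ are $e^{-i\xi\cdot z}\hat\varphi$ and $i\xi\hat\varphi$. By Plancherel's theorem, $\nu$ is a probability measure and
\begin{equation}\label{moment}
\II=4\int_{\R^p}\xi\xi^T\,d\nu(\xi).
\end{equation}

\begin{proof}[Proof of Proposition \ref{PropScore}]
(i) If $a\ne0$, the hyperplane $\{\xi:a\cdot\xi=0\}$ is Lebesgue-null, hence $\nu$-null. Therefore $a^T\II a=4\int(a\cdot\xi)^2d\nu>0$.

\smallskip
(ii) Fix $h\in\VV_0$. Write $g=\GGG(\theta_0)$, $f=\I[h]$ and $\GGG(\theta_0+sh)=g+sf_s$, so that $f_s\to f$ in $L^2_\lambda$. Define
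$$
D_s\equiv\frac{\sqrt{p_{\theta_0+sh}}-\sqrt{p_{\theta_0}}}{s},\qquad
D(x,y)\equiv-f(x)\cdot\nabla\varphi\big(y-g(x)\big).
$$
Integrating first in $y$ gives $2\|D\|_{L^2(\mu)}=\|\II^{1/2}f\|_{L^2_\lambda}$. For fixed $x$, the Fourier transform of $(D_s-D)(x,\cdot)$ is
$$
\Big(\frac{e^{-is\,\xi\cdot f_s(x)}-1}{s}+i\,\xi\cdot f(x)\Big)\,e^{-i\xi\cdot g(x)}\,\hat\varphi(\xi).
$$
Since $t\mapsto e^{-it}$ is $1$-Lipschitz and $|e^{-it}-1+it|\le\min\{2|t|,t^2\}$, we have
$$
\Big|\frac{e^{-isa}-1}{s}+ib\Big|\le|a-b|+\min\{2|b|,\,|s|b^2\},\qquad a,b\in\R .
$$
Plancherel's theorem in $y$, followed by integration in $x$, thus yields
$$
\|D_s-D\|_{L^2(\mu)}
\le\big\|\xi\cdot(f_s-f)\big\|_{L^2(\lambda\otimes\nu)}
+\big\|\min\{2|\xi\cdot f|,\,|s|(\xi\cdot f)^2\}\big\|_{L^2(\lambda\otimes\nu)} .
$$
By (\ref{moment}), the first term equals $\frac12\|\II^{1/2}(f_s-f)\|_{L^2_\lambda}$, which tends to $0$. The second tends to $0$ by dominated convergence, because $\xi\cdot f\in L^2(\lambda\otimes\nu)$, again by (\ref{moment}). Hence $D_s\to D$ in $L^2(\mu)$.

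On $Z\equiv\{p_{\theta_0}=0\}$ we have $D_s\ge0$ for $s>0$ and $D_s\le0$ for $s<0$. Both one-sided limits equal $D$, so $D=0$ $\mu$-almost everywhere on $Z$. Set $\A[h]\equiv2D/\sqrt{p_{\theta_0}}$ off $Z$ and $\A[h]\equiv0$ on $Z$. This is linear in $h$, and $D=\frac12\A[h]\sqrt{p_{\theta_0}}$ almost everywhere, which proves (\ref{QMD}). Finally, $\|\A[h]\|_{L^2(P_{\theta_0})}=2\|D\|_{L^2(\mu)}$ gives (\ref{ScoreNorm}), and with it the boundedness of $\A$.
\end{proof}

\section{Inverting the information operator by duality}

\subsection{The Riesz map}

Let $B$ be a bounded injective linear operator from $\VV_0$ to a real Hilbert space $K$. Denote by $\HH_B$ the completion of $\VV_0$ in the norm $\|Bv\|_K$. Then $B$ extends to an isometry of $\HH_B$ into $K$, and $\HH_B$ is a Hilbert space with inner product $\ps{u}{u'}_{\HH_B}=\ps{Bu}{Bu'}_K$. Let $\Sp_B$ be the set of $\psi\in\VV_0^*$ for which
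$$
\|\psi\|_{\Sp_B}\equiv\sup_{v\in\VV_0,\ \|Bv\|_K\le1}|\ps{\psi}{v}_\VV|<\infty .
$$
The Riesz representation theorem states that, for any real Hilbert space $H$, the \emph{Riesz map} $u\mapsto\ps{u}{\cdot}_H$ is a linear isometric bijection from $H$ onto its dual $H^*$.

\begin{Lem}\label{LemRiesz}
The operator $B^*B$ is a linear isometric bijection from $\HH_B$ onto $\Sp_B$, and $R(B^*)=\Sp_B$.
\end{Lem}

\begin{proof}[Proof of Lemma \ref{LemRiesz}]
Since $\|Bv\|_K\lesssim\|v\|_\VV$, every linear functional on $\VV_0$ that is bounded for $\|B\cdot\|_K$ belongs to $\VV_0^*$. So $\Sp_B$, with its norm, is the dual of $(\VV_0,\|B\cdot\|_K)$, and hence of the completion $\HH_B$. By (\ref{adjoint}),
\begin{equation}\label{key}
\ps{B^*Bu}{v}_\VV=\ps{Bu}{Bv}_K=\ps{u}{v}_{\HH_B},\qquad u\in\HH_B,\ v\in\VV_0 .
\end{equation}
Thus $B^*B$ is the Riesz map of $\HH_B$. This proves the first claim and the inclusion $\Sp_B\subset R(B^*)$. The reverse inclusion follows from $|\ps{B^*w}{v}_\VV|\le\|w\|_K\|Bv\|_K$.
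\end{proof}

\subsection{Invertibility and equality of the ranges}\label{sec:ranges}

\begin{proof}[Proof of Theorem \ref{Main}]
Consider the three operators $\II^{1/2}\I$, $\A$ and $\I$. By Proposition \ref{PropScore},
$$
\|v\|_\HH=\|\II^{1/2}\I[v]\|_{L^2_\lambda}=\|\A[v]\|_{L^2(P_{\theta_0})}\asymp\|\I[v]\|_{L^2_\lambda},\qquad v\in\VV_0 ,
$$
so all three are bounded and injective under Conditions \ref{CondLin} and \ref{CondInj}. For $B=\II^{1/2}\I$, we have $\HH_B=\HH$ and $\Sp_B=\Sp$ with equal norms, and $B^*B=\I^*\II\I$. Lemma \ref{LemRiesz} gives the isometric bijection. Equivalent norms have the same bounded functionals, so $\Sp_B=\Sp$ as sets also for $B=\A$ and $B=\I$. Lemma \ref{LemRiesz} then gives $R(\A^*)=R(\I^*)=\Sp$.
\end{proof}

The proof is now complete, and nothing in it depends on the remarks and examples that follow.

\begin{Remark}
Theorem \ref{Main} has the Riesz theorem as a special case. Take $\Theta=\VV=\VV_0=L^2_\lambda$, let $\GGG$ be the identity, and let the errors be standard normal. The equality $R(\I^*)=\Sp$, read in $\VV_0^*$, says that every bounded functional on $L^2_\lambda$ is an inner product with a fixed element.
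\end{Remark}

\begin{Remark}\label{RemSeries}
When $\VV$ is separable, the appeal to the Riesz theorem can be replaced by a formula for the inverse. The isometry is immediate from (\ref{key}) and the density of $\VV_0$ in $\HH$, so only surjectivity is at issue. The Gram--Schmidt procedure provides an orthonormal basis $(h_j)$ of $\HH$ contained in $\VV_0$. For $\psi\in\Sp$, the partial sums $u_n=\sum_{j\le n}\ps{\psi}{h_j}_\VV h_j$ satisfy
$$
\|u_n\|_\HH^2=\ps{\psi}{u_n}_\VV\le\|\psi\|_\Sp\|u_n\|_\HH .
$$
The coefficients are therefore square-summable, and $u_n$ converges to some $u\in\HH$. The functionals $\psi$ and $\ps{u}{\cdot}_\HH$ are bounded for $\|\cdot\|_\HH$ and agree at every $h_j$, so they agree on $\VV_0$. By (\ref{key}),
$$
(\I^*\II\I)^{-1}[\psi]=\sum_j\ps{\psi}{h_j}_\VV\,h_j .
$$
This is the series of the classical energy method \citep{Mikhlin64}. Taking norms recovers the formula $\|\psi\|_\Sp^2=\sum_j\ps{\psi}{h_j}_\VV^2$ from Proposition 3.11 in \citet{Konen26}.
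\end{Remark}

\section{Application to two explicit models}

The first model is the linear prototype of the data assimilation problems that motivate the theorem.

\begin{Example}
Let $p=1$, let $\Theta=\VV=\VV_0=L^2(\T^d)$, and let $\lambda$ be uniform on $[0,T]\times\T^d$. Take for $\GGG(\theta)$ the solution of the heat equation with initial condition $\theta$, so that $\I=\GGG$. If $(e_j)$ is a real orthonormal basis of $L^2(\T^d)$ with $-\Delta e_j=\tau_je_j$, then
$$
\|h\|_\HH^2=\sum_jm_j\ps{h}{e_j}_\VV^2,\qquad
m_j\equiv\frac{\II}{T}\int_0^Te^{-2\tau_jt}\,dt\asymp\frac1{1+\tau_j}.
$$
Hence $\HH=H^{-1}(\T^d)$ and $\Sp=H^1(\T^d)$, with equivalent norms. Remark \ref{RemSeries} with $h_j=e_j/\sqrt{m_j}$ shows that the inverse information maps $\psi$ to $\sum_jm_j^{-1}\ps{\psi}{e_j}_\VV e_j$.
\end{Example}

The second model shows why we test only against elements of $\VV_0$ in (\ref{key}). The inclusion $\VV_0\subset\HH$ extends to a continuous map $\overline\VV_0\to\HH$, which \citet{Konen26} writes as an embedding. This map need not be injective under Condition \ref{CondInj}, and Theorem \ref{Main} does not require it to be.

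\begin{Example}
Let $p=1$, let $\lambda$ be uniform on $[0,1]$, and let the errors be standard normal. Take $\Theta=\VV=L^2[0,1]$ and $\GGG(\theta)=\theta\mathbf 1_{[0,1/2]}$, and let $\VV_0$ be the space of polynomials. Both conditions hold, since a polynomial vanishing on $[0,1/2]$ is zero. Here $\overline\VV_0=L^2[0,1]$ and $\HH=L^2[0,1/2]$. The map between them is restriction, which has a non-trivial kernel. The information operator is extension by zero, and it maps $\HH$ isometrically onto
$$
\Sp=\{\psi\in L^2[0,1]:\psi=0\text{ almost everywhere on }(1/2,1]\}.
$$
\end{Example}

\end{document}
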